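# A Direct Proof that Solutions of Generalized Minty Variational-like Inequalities for Relaxed Invex Maps with Nonnegative Constant are Scalarized Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oveisiha and Aghabagloo showed that every solution of a generalized Minty variational-like inequality is a scalarized solution of the associated set-valued optimization problem. They assumed Conditions A and C and an epi-Lipschitz map between Asplund spaces that is relaxed $K$-invex with a positive constant. We prove their theorem by adding two instances of the invexity inequality and letting one real parameter tend to zero. The argument needs only Condition C and relaxed $K$-invexity with a nonnegative constant. It works in all Banach spaces and also gives a quadratic growth estimate.

2010 *Mathematics Subject Classification.* Primary 26B25; Secondary 49J40, 90C29

*Keywords.* Minty variational-like inequality, relaxed invexity, normal subdifferential, set-valued optimization, scalarization

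## 1. Introduction

The Minty variational principle states that a solution of the variational inequality of Minty [7], written for the derivative of a function, minimizes that function. Giannessi [5] studied it for vector optimization, and nonsmooth variational-like versions appear in [1, 11]. For scalar functions with suitable lower semicontinuity, Crespi, Ginchev and Rocca [3] and Lassonde [6] characterized Minty solutions by increase along rays, using Dini derivatives and subdifferentials, respectively. Set-valued problems were treated by scalarization in [4, 13].

Oveisiha and Aghabagloo [10] added a quadratic term, with a coefficient of either sign, to the Minty inequality for the normal subdifferential of a set-valued map. Their main result [10, Theorems 4.5 and 4.6] identifies the solutions of this problem, called (GMVLI), with the scalarized solutions of the optimization problem under generalized convexity assumptions. The substantial half is Theorem 4.6, which passes from (GMVLI) to optimality. Its proof uses the Lipschitz continuity of marginal functions and an inclusion for their subdifferentials [12], a mean value theorem in Asplund spaces [9], the passage from invexity to preinvexity, and invariant monotonicity.

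In this paper we prove that theorem from the definitions, using none of these results. We retain Condition C and relaxed $K$-invexity, and allow the invexity constant to be zero. The Asplund property, the epi-Lipschitz property and Condition A are not needed.

Two ideas are borrowed. Testing the inequality on a segment that shrinks to the solution is Minty's classical device. Applying invexity at an intermediate point by means of Condition C goes back to Mohan and Neogy [8]. The simplification comes from taking the limit in an inequality between function values, so that no convergence of subgradients is required, and from noting that a single subgradient at the solution, which (GMVLI) itself supplies, replaces every continuity assumption.

Section 2 fixes the definitions. Section 3 proves both halves of the result of [10] and gives examples that mark its limits. Section 4 contains the conclusions.

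## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Banach spaces and let $K\subset Y$ be a closed, convex, pointed cone. Put

$$K^+:=\{y^*\in Y^*\mid y^*(k)\ge 0\ \ \forall k\in K\},\qquad S^+:=\{y^*\in K^+\mid \|y^*\|=1\}.$$

We fix a map $\eta:X\times X\to X$ and a nonempty set $\Omega\subset X$ that is *invex*, meaning that $u+\lambda\eta(v,u)\in\Omega$ whenever $u,v\in\Omega$ and $\lambda\in[0,1]$.

**Condition C.** [8] For all $u,v\in X$ and $\lambda\in[0,1]$,

$$\eta(u,u+\lambda\eta(v,u))=-\lambda\eta(v,u),\qquad \eta(v,u+\lambda\eta(v,u))=(1-\lambda)\eta(v,u).$$

Let $F:\Omega\rightrightarrows Y$ have nonempty values. Its marginal functions and minimum sets are

$$f_{y^*}(x):=\inf_{y\in F(x)}y^*(y),\qquad M_{y^*}(x):=\{y\in F(x)\mid y^*(y)=f_{y^*}(x)\}.$$

As in [10], it is a standing assumption that $M_{y^*}(x)\ne\emptyset$ for $x\in\Omega$ and $y^*\in K^+$. In particular, $f_{y^*}$ is finite on $\Omega$.

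**Definition 2.1.** [2] *Let $\operatorname{epi}F:=\{(x,y)\mid y\in F(x)+K\}$ and let $N$ denote the basic (limiting) normal cone [9]. The normal subdifferential of $F$ at $(x,y)\in\operatorname{epi}F$ in the direction $y^*$ is*

$$\partial F(x,y)(y^*):=\{\xi\in X^*\mid(\xi,-y^*)\in N((x,y);\operatorname{epi}F)\}.$$

Properties of $N$ are used only to compute the examples. We abbreviate

$$T_{y^*}(x):=\bigcup_{y\in M_{y^*}(x)}\partial F(x,y)(y^*).$$

**Definition 2.2.** [10] *The map $F$ is relaxed $K$-invex with constant $\alpha\in\mathbb R$ if, for all $y^*\in S^+$, $u,v\in\Omega$ and $y\in M_{y^*}(u)$, every $\xi\in\partial F(u,y)(y^*)$ satisfies*

$$f_{y^*}(v)-f_{y^*}(u)\ \ge\ \langle\xi,\eta(v,u)\rangle+\alpha\|\eta(v,u)\|^2. \tag{1}$$

*It is weakly relaxed $K$-invex with constant $\alpha$ if the same holds with "every $\xi$" replaced by "at least one $\xi$".*

In [10] the left side of (1) is written as $y^*(y')-y^*(y)$ with $y'\in M_{y^*}(v)$, which is the same number.

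## 3. (GMVLI) and Scalarized Solutions

We study the problem

$$\min F(x),\qquad x\in\Omega. \tag{2}$$

**Definition 3.1.** (see [10]) *Let $\bar x\in\Omega$.*

*(i) $\bar x$ is a weakly efficient solution of (2) if $(F(\Omega)-\bar y)\cap(-\operatorname{int}K)=\emptyset$ for some $\bar y\in F(\bar x)$.*

*(ii) $\bar x$ is a scalarized solution of (2), or solves (SOP), if each $y^*\in K^+\setminus\{0\}$ attains its minimum over $F(\Omega)$ at some point of $F(\bar x)$.*

*(iii) $\bar x$ solves (GMVLI) with constant $c\in\mathbb R$ if for all $x\in\Omega$ and $y^*\in S^+$ there is $\xi\in T_{y^*}(x)$ with*

$$\langle\xi,\eta(\bar x,x)\rangle+c\|\eta(\bar x,x)\|^2\le0. \tag{3}$$

*It solves (GMVLI) if it does so with some constant.*

Since $M_{y^*}(\bar x)\neq\emptyset$ and $y^*$ can be normalized, $\bar x$ solves (SOP) exactly when it minimizes $f_{y^*}$ on $\Omega$ for every $y^*\in S^+$.

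The next two statements are known. We include their short proofs for completeness.

**Lemma 3.2.** [13] *If $\bar x$ solves (SOP), then it is weakly efficient for (2).*

*Proof.* Since $K\ne Y$, separation gives some $y^*\in K^+\setminus\{0\}$. Let $\bar y\in F(\bar x)$ minimize $y^*$ over $F(\Omega)$. Then $y^*$ is nonnegative on $F(\Omega)-\bar y$ and negative on $-\operatorname{int}K$, so these sets are disjoint. □

**Theorem 3.3.** [10, Theorem 4.5] *If $F$ is weakly relaxed $K$-invex with constant $\alpha$, then every solution $\bar x$ of (SOP) solves (GMVLI) with constant $\alpha$.*

*Proof.* Given $x\in\Omega$ and $y^*\in S^+$, some $\xi\in T_{y^*}(x)$ satisfies (1) with $u=x$ and $v=\bar x$. The left side of (1) is then nonpositive, which gives (3) with $c=\alpha$. □

We now come to the main theorem.

**Theorem 3.4.** *Suppose that $\eta$ satisfies Condition C and that $F$ is relaxed $K$-invex with constant $\alpha\in\mathbb R$. If $\bar x$ solves (GMVLI), then*

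$$f_{y^*}(x)-f_{y^*}(\bar x)\ \ge\ \alpha\|\eta(x,\bar x)\|^2\qquad\text{for all }x\in\Omega,\ y^*\in S^+. \tag{4}$$

*In particular, if $\alpha\ge0$, then $\bar x$ solves (SOP) and is weakly efficient for (2).*

*Proof.* Let $\bar x$ solve (GMVLI) with constant $c$. Fix $x\in\Omega$ and $y^*\in S^+$, and write $f=f_{y^*}$, $d=\eta(x,\bar x)$ and $x_t=\bar x+td\in\Omega$ for $t\in[0,1]$. Then

$$\eta(\bar x,x_t)=-td,\qquad \eta(x,x_t)=(1-t)d,\qquad \eta(x_t,\bar x)=td.$$

The first two identities are Condition C. The third is its case $\lambda=1$, since $\eta(x_t,\bar x)=\eta(x_t,x_t+\eta(\bar x,x_t))=-\eta(\bar x,x_t)$.

For each $t\in[0,1]$, including $t=0$, (GMVLI) at the point $x_t$ provides $\xi_t\in T_{y^*}(x_t)$ with $-t\langle\xi_t,d\rangle+ct^2\|d\|^2\le0$. Thus $\langle\xi_t,d\rangle\ge ct\|d\|^2$ when $t>0$. Applying (1) at $x_t$ and at $x_0=\bar x$ gives

$$\begin{aligned}
f(x)-f(x_t)&\ \ge\ (1-t)\langle\xi_t,d\rangle+\alpha(1-t)^2\|d\|^2,\\
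f(x_t)-f(\bar x)&\ \ge\ t\langle\xi_0,d\rangle+\alpha t^2\|d\|^2 .
\end{aligned}$$

Adding these, we obtain for $0<t\le1$

$$f(x)-f(\bar x)\ \ge\ ct(1-t)\|d\|^2+t\langle\xi_0,d\rangle+\alpha\big((1-t)^2+t^2\big)\|d\|^2 .$$

The right side is a polynomial in $t$ with constant term $\alpha\|d\|^2$, so letting $t\downarrow0$ proves (4). If $\alpha\ge0$, then $\bar x$ minimizes every $f_{y^*}$ with $y^*\in S^+$. Hence it solves (SOP), and Lemma 3.2 applies. □

**Remark 3.5.** Theorem 4.6 of [10] is the last assertion of Theorem 3.4 under four further hypotheses: $\alpha>0$, the spaces are Asplund, $F$ is epi-Lipschitz, and Condition A holds, that is, $F(v)\subset F(u+\eta(v,u))+K$ for $u,v\in\Omega$. The standing assumption in [10] that $F$ has closed graph was not used either.

The two directions combine as follows.

**Corollary 3.6.** *Let $\eta$ satisfy Condition C and let $F$ be relaxed $K$-invex with constant $\alpha\ge0$. Suppose that $T_{y^*}(x)\neq\emptyset$ for all $x\in\Omega$ and $y^*\in S^+$, as is the case if $F$ is also weakly relaxed $K$-invex. Then the following are equivalent for $\bar x\in\Omega$:*

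*(a) $\bar x$ solves (SOP);*

*(b) $\bar x$ solves (GMVLI) with constant $\alpha$;*

*(c) $\bar x$ solves (GMVLI) with some constant.*

*Proof.* If (a) holds, any $\xi\in T_{y^*}(x)$ satisfies (3) with $c=\alpha$, by (1) with $u=x$ and $v=\bar x$. This gives (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 3.4. □

If one of the sets $T_{y^*}(x)$ is empty, then (GMVLI) has no solution, by its definition.

The next two examples show that neither $\alpha\ge0$ nor Condition C can be omitted from the last assertion of Theorem 3.4. In both, $X=Y=\Omega=\mathbb R$ and $K=[0,+\infty[$, so $S^+=\{1\}$.

**Example 3.7.** Let $\eta(v,u)=v-u$ and $F(x)=\{\alpha x^2\}$. Then $T_1(x)=\{2\alpha x\}$ and (1) is an equality. The point $\bar x=0$ solves (GMVLI) with $c=2\alpha$. Equality holds in (4), so the constant there is best possible. If $\alpha<0$, then $\bar x$ does not solve (SOP).

**Example 3.8.** Let $F(x)=\{x^2\}$ and $\eta(v,u)=-u$, which violates Condition C. With $\alpha=1$, inequality (1) reads $v^2-u^2\ge-u^2$, so $F$ is relaxed $K$-invex. With $c=0$, inequality (3) reads $-2x^2\le0$. Hence every point solves (GMVLI), whereas only $0$ solves (SOP).

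Our results do not assert that a solution exists. In fact, Theorem 3.4 shows that the separate existence statement [10, Theorem 4.9] needs an additional hypothesis.

**Example 3.9.** Let $X=\Omega=\mathbb R$, let $Y=\mathbb R^2$ be Euclidean with $K=\mathbb R^2_+$, and put

$$\eta(v,u)=v-u,\qquad F(x)=\{((x-1)^2,(x+1)^2)\}.$$

For $y^*=(a,b)\in S^+$ we have $T_{y^*}(x)=\{2a(x-1)+2b(x+1)\}$ and $a+b\ge1$. Thus $F$ is relaxed $K$-invex with $\alpha=1$.

The other hypotheses of [10, Theorem 4.9] hold as well. The map $\eta$ is skew, and is affine and continuous in its first argument. Condition D of [10], that $\partial F(x,y)(y^*)$ be independent of $y\in M_{y^*}(x)$, holds because $F$ is single-valued. The coercivity condition holds with both compact sets equal to $\{1\}$: for $y^*=(1,0)$, the only $\xi\in T_{y^*}(1)$ is $0$, so

$$\langle\xi,\eta(x',1)\rangle+2\alpha|\eta(x',1)|^2=2(x'-1)^2>0\qquad\text{for }x'\ne1.$$

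However, by Theorem 3.4 a solution of (GMVLI) would minimize both $(x-1)^2$ and $(x+1)^2$. Therefore there is none.

## 4. Conclusions

Under Condition C and relaxed $K$-invexity with a nonnegative constant, two applications of the invexity inequality show that every solution of (GMVLI) is a scalarized solution. This recovers the main theorem of [10] with fewer hypotheses and without subdifferential calculus, and it adds the sharp estimate (4). When, in addition, the sets $T_{y^*}(x)$ are nonempty, the two solution sets coincide and the constant in (GMVLI) can be taken to be the invexity constant.
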